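# Sparse K-Means Needs the $\ell_\infty$ Penalty: An All-or-Nothing Collapse at $2/\pi$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse k-means maximizes a weighted between-cluster sum of squares under two constraints on the feature weights. Chang, Wang, Li and Xu replaced the $\ell_2/\ell_1$ penalty of Witten and Tibshirani by an $\ell_\infty/\ell_0$ penalty, choosing $\ell_0$ for sparsity and $\ell_\infty$ for tractability. We ask what the change from $\ell_2$ to $\ell_\infty$ does statistically.

We show that it can decide whether the clusters are found at all. First, the $\ell_\infty/\ell_0$ objective is the only symmetric sparse one that is Fisher consistent for two Gaussian clusters. Then, for individually weak features and any $\ell_q$ bound on the weights with $q<\infty$, we prove an all-or-nothing transition. For the $\ell_2/\ell_1$ penalty and centers $\pm\mu$ it occurs at $\|\mu\|_4^2=2/\pi$. Below this value the weight collapses onto one feature and the partition is asymptotically independent of the truth, whatever the tuning parameter and however large $\|\mu\|_2$ is. Feature selection can then be no better than guessing while the $\ell_\infty/\ell_0$ solution is exact. For decaying signals, the usual algorithm leaves the true partition in one iteration and never returns. Finally, we establish the collapse and a sharp consistency threshold for any number of clusters.

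## 1 Introduction

Clustering divides a sample into groups without the help of labels. In high-dimensional data, such as gene expression profiles, the groups usually differ on only some of the features. Each of these *relevant features* may carry little information, so that the groups become visible only when many are combined. A sparse clustering method must therefore discard the *noise features* and also add up the evidence in the relevant ones.

One approach is to learn a weight for each feature. If the weights are bounded only in $\ell_1$, all the weight goes to a single feature, as Friedman and Meulman [4] observed. Witten and Tibshirani [3] added an $\ell_2$ bound to prevent this. Their method, $\ell_1$-k-means, is now a standard benchmark. Chang, Wang, Li and Xu [1] sought a sparser solution through an $\ell_0$ bound. Finding the $\ell_2/\ell_0$ model hard to handle, they also changed $\ell_2$ to $\ell_\infty$, which gave $\ell_0$-k-means. Closely related feature ranking methods appear in [5, 6].

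Existing theory does not separate the two methods. Feature selection consistency of $\ell_1$-k-means was left open in [1], and the journal version [2] proves a screening property for both. Kim and Lim [7] prove that $\ell_1$-k-means converges to its population optimizer, and note that this optimizer is hard to characterize. The statistical and computational limits of sparse Gaussian clustering are studied in [8, 9, 10]. They are expressed through the Euclidean distance between the centers.

In this paper we ask which half of the $\ell_\infty/\ell_0$ penalty does the work. For integer $s$, the $\ell_\infty/\ell_0$ and $\ell_\infty/\ell_1$ penalties give the same objective, namely the sum of the $s$ largest feature scores. So the two methods differ only in $\ell_\infty$ versus $\ell_2$. We show that the $\ell_2$ bound does not in general prevent the collapse onto one feature, and we locate the collapse exactly. No finite exponent prevents it, whereas $\ell_\infty$ does. In effect, $\ell_1$-k-means measures the separation of the clusters in $\ell_4$ instead of $\ell_2$.

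Section 2 sets up the framework and states the results. Section 3 evaluates the two methods on three examples, and Section 4 concludes. All proofs are in Section 5.

## 2 Sparse Clustering Framework with a General Penalty

### 2.1 Notion and Notations

Let $\mathbf X=M+Z\in\mathbb R^{n\times p}$, where $Z$ has independent $\mathcal N(0,1)$ entries. Row $i$ of $M$ is $\mu_{y_i}\in\mathbb R^p$, and the labels $y_i\in\{1,\dots,K\}$ define the true partition $\mathcal C^*$. The number $K$ and the proportions $\pi_k=|C_k^*|/n>0$ are fixed. Everything else may depend on $n$. Without loss of generality $\sum_k\pi_k\mu_k=0$. Put
$$b_j=\sum_k\pi_k\mu_{kj}^2,\qquad \beta=\max_jb_j,\qquad S^*=\{j:b_j>0\},\qquad p^*=|S^*|.$$
Thus $S^*$ is the set of relevant features. We call the features *weak* if $\beta\to0$.

Products and squares of vectors are taken coordinatewise, and $w\cdot a$ is the inner product. The letter $g$ denotes a standard Gaussian vector, and $\kappa$ a constant that may change from line to line.

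For a partition $\mathcal C$ into $K$ groups, let $P_{\mathcal C}$ be the orthogonal projection onto the vectors that have sum zero and are constant on each group. The between-cluster sum of squares (BCSS) of column $\mathbf X_j$ is $a_j(\mathcal C)=\|P_{\mathcal C}\mathbf X_j\|_2^2$, normalized as in [1, Lemma 1]. A *penalty* is a compact set $W\subset[0,\infty)^p$, and the framework is
$$\max_{\mathcal C,\ w\in W}\ w\cdot a(\mathcal C)=\max_{\mathcal C}N_W(a(\mathcal C)),\qquad N_W(a)=\max_{w\in W}w\cdot a. \tag{1}$$
For $s\ge1$ write $W_{q,r}(s)=\{w\ge0:\|w\|_q\le1,\ \|w\|_r\le s\}$. Then $\ell_1$-k-means uses $W_{2,1}(s)$ and $\ell_0$-k-means uses $W_{\infty,0}(s)$. The model set aside in [1] uses $W_{2,0}(s)$.

Let $\pi_{kl}=|C_k^*\cap C_l|/n$ and $\tilde\pi_l=\sum_k\pi_{kl}$. We use the error clustering rate of [1] and the chi-square association:
$$ECR(\mathcal C)=1-\sum_l\max_k\pi_{kl},\qquad R(\mathcal C)=\sum_{k,l}\frac{(\pi_{kl}-\pi_k\tilde\pi_l)^2}{\pi_k\tilde\pi_l}=\operatorname{tr}(P_{\mathcal C}P_{\mathcal C^*}).$$
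If $R\to0$, the partition is asymptotically independent of $\mathcal C^*$, and $ECR$ tends to its worst value $1-\max_k\pi_k$. For $K=2$, $R$ is the squared correlation of the two labelings, and $R\to1$ implies $ECR\to0$.

### 2.2 Uniqueness of the $\ell_\infty/\ell_0$ Penalty

We begin with infinitely many observations. Let $x=\sigma\mu+g$, where $\sigma$ is an independent fair sign. For a set $A\subset\mathbb R^p$ with $0<\mathbb P(x\in A)<1$, the population version of $a_j/n$ is
$$\alpha_j(A)=\operatorname{Cov}(x_j,1_A(x))^2/\operatorname{Var}(1_A(x)).$$
Write $\psi(\theta)=\mathbb E|\theta+g_1|$, so that $\psi(0)^2=2/\pi$.

**Definition 1.** A penalty $W$ is *Fisher consistent at sparsity $s$* if, for every $\mu\ne0$ with at most $s$ nonzero entries, the Bayes half-space $\{\mu\cdot x>0\}$ maximizes $N_W(\alpha(A))$.

**Theorem 1 (Uniqueness).** *Let $W$ be invariant under permutations of the coordinates and scaled so that $\max_{w\in W}\|w\|_\infty=1$. Let $s\le p$ be a positive integer.*

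*(I) $W$ is Fisher consistent at sparsity $s$ if and only if it contains a vector with at least $s$ coordinates equal to $1$. If $\|w\|_0\le s$ or $\|w\|_1\le s$ on $W$, this holds if and only if $N_W$ is the $\ell_\infty/\ell_0$ objective.*

*(II) For $\mu=\delta1_S$ with $|S|=s$, the Bayes half-space is not a maximizer whenever $\psi(\delta\sqrt s)^2N_W(1_S)/s<2/\pi$.*

The constant $2/\pi$ is the score obtained by cutting one Gaussian feature at its median. Such a cut is always available, and the true clusters must compete with it.

### 2.3 The All-or-Nothing Threshold

Fix $q\in[1,\infty)$. Let $\overline W\subset\{w\ge0:\|w\|_q\le1\}$ be a deterministic compact set, and put
$$\omega=\mathbb E\,N_{\overline W}(g^2),\qquad \eta=\frac{\sqrt\omega+5\sqrt{\log(2np)}}{\sqrt n}. \tag{2}$$

**Definition 2.** Suppose that $\eta\to0$. A penalty $W$, possibly chosen from the data, is *admissible* if it contains the coordinate vectors and $W\subset\overline W$.

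For the Euclidean ball $\omega\le\sqrt{3p}$, and for $W_{2,1}(s)$ we have $\omega\le\kappa s\log(2p)$. Hence $W_{2,1}(s)$ and $W_{2,0}(s)$ are admissible for all $s$ at once when $p=o(n^2)$. For larger $p$ they are admissible for all $s\le s_n$, provided $s_n\log p=o(n)$.

**Theorem 2 (All or Nothing).** *Let $K=2$ and $\beta\to0$, and put $\varepsilon=(\sqrt\beta+\eta)^{1/q}\to0$. There is an absolute constant $\kappa$ such that, with probability $1-O(1/n)$, the following holds for every admissible $W$ and every solution $(\hat{\mathcal C},\hat w)$ of (1). Let $\Lambda=N_W(b)$.*

*(I) If $\Lambda<2/\pi$, then*
$$\max\{R(\hat{\mathcal C}),\ 1-\|\hat w\|_\infty\}\le\frac{\kappa\varepsilon}{2/\pi-\Lambda}.$$

*(II) If $\Lambda>2/\pi$, then*
$$1-R(\hat{\mathcal C})\le\frac{\kappa\varepsilon\sqrt\Lambda}{\Lambda-2/\pi}.$$

We make some comments on Theorem 2.

- For $\ell_1$-k-means $\Lambda\le\|b\|_2$, with equality when $s\ge\sqrt{p^*}$. The same holds for the $\ell_2/\ell_0$ model, with equality when $s\ge p^*$. For balanced clusters centered at $\pm\mu$ we have $\|b\|_2=\|\mu\|_4^2$. If this stays below $2/\pi$ by a fixed margin, no rule for choosing $s$ can help.
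- Let $b_j=\delta^2$ on $S^*$. The penalty $W_{q,0}(p^*)$ has its threshold at $\|b\|_1=(2/\pi)(p^*)^{1/q}$. Thus a finite exponent requires a separation that grows polynomially in $p^*$.
- The proof shows that a partition with association $R$ scores at most about $R\Lambda+(1-R)2/\pi$. This bound is linear in $R$ and is attained at both ends, which explains the absence of an intermediate phase.
- Standardizing the columns multiplies all the $a_j$ by $1+o(1)$, uniformly. The same proof then gives the same limits when $\Lambda$ stays away from $2/\pi$.

### 2.4 Feature Selection

As in [1], let PNW count the relevant features with nonzero weight, and PZW the noise features with zero weight. The sum $\mathrm{PNW}/p^*+\mathrm{PZW}/(p-p^*)$ equals $2$ for perfect selection and has mean $1$ for a random selection.

**Theorem 3.** *Let $K=2$.*

*(I) Suppose $\log(2p)=o(n\min_{j\in S^*}b_j)$ and $\log n=o(\|b\|_1)$. With probability tending to one, $(\mathcal C^*,1_{S^*})$ is the unique solution of $\ell_0$-k-means with $s=p^*$. If also $p=o(n\|b\|_1)$, then with probability tending to one $\mathcal C^*$ is the unique solution of standard k-means.*

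*(II) Suppose $b_j=\delta^2$ on $S^*$ with $n\delta^2=n^{o(1)}$, that $n=o(\min\{p^*,p-p^*\})$, and that $p\le n^{2-c}$ for some $c>0$. For the penalties $W_{2,1}(s)$ and $W_{2,0}(s)$, uniformly over $s\ge1$ and over the solutions of (1),*
$$\frac{\mathrm{PNW}}{p^*}+\frac{\mathrm{PZW}}{p-p^*}\xrightarrow{\ \mathbb P\ }1.$$

Part (I) is a result of a known type. See [10] for exhaustive search in sparse clustering and [12] for the sharp threshold without sparsity. We include it because its hypotheses are compatible with those of (II). For weak features, therefore, the question in [1] about the feature selection consistency of the $\ell_1$-k-means model has a negative answer, even on data where $\ell_0$-k-means is exact.

### 2.5 Theoretical Analysis of the $\ell_1$-k-means Algorithm

The results so far concern global maximizers, and one might hope that local search avoids them. Starting from a partition $\mathcal C^0$, the algorithm of [3] repeats two steps for $t=1,2,\dots$.

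(i) Let $w^t$ maximize $w\cdot a(\mathcal C^{t-1})$ over $W_{2,1}(s)$. By [3], it is the unit vector proportional to $(a(\mathcal C^{t-1})-\Delta)_+$ for some $\Delta\ge0$.

(ii) Obtain $\mathcal C^t$ by k-means with the squared distance $\sum_jw_j^t(x_j-x_j')^2$.

A *Lloyd update* assigns every observation to its nearest current centroid. We require only two things of step (ii). Every observation is nearest to its own centroid in $\mathcal C^t$, and $\mathcal C^t$ scores at least as well as a Lloyd update of $\mathcal C^{t-1}$. Exact k-means qualifies. So does Lloyd's algorithm run to convergence from $\mathcal C^{t-1}$.

**Theorem 4 (Escape from the True Partition).** *Let $K=2$ and $\mathcal C^0=\mathcal C^*$. Suppose that*
$$\Big(\sum_jb_j^2\Big)^2=o\Big(\sum_jb_j^3\Big),\qquad \sqrt p=o(n\|b\|_3).$$
*Then $\sup_{s\ge1}\sup_{t\ge1}R(\mathcal C^t)\to0$ in probability.*

We make some remarks on Theorem 4.

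- The first condition holds for $b_j=\beta j^{-\gamma}$, $j\le p^*$, with $1/2<\gamma<1$ and $\beta\to0$. Such signals can have $\|b\|_1$ growing polynomially in $p^*$.
- The failure differs from the one in [11], where Lloyd's algorithm cannot leave a wrong partition. Here the algorithm is given the right partition and leaves it.
- For equal $b_j$ with $\|b\|_1\to\infty$ the first condition fails. Local search may then stop at $\mathcal C^*$ although $\mathcal C^*$ does not solve (1).

### 2.6 Any Number of Clusters

Let $Y$ have law $(\pi_k)$, and let $G$ be an independent standard Gaussian vector of any finite dimension. A *rule* is a random label $L\in\{1,\dots,K\}$ jointly distributed with $(Y,G)$. Put $h_j(L)=\operatorname{Var}\mathbb E[G_j\mid L]$. Define $R(L)$ and $ECR(L)$ from $\pi_{kl}=\mathbb P(Y=k,L=l)$.

In the model of [1], $\mu_{kj}=\delta\nu_k$ for $j\in S^*$. We take the $\nu_k$ fixed and distinct, with $\mathbb E\nu_Y=0$ and $\mathbb E\nu_Y^2=1$. Define
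$$\rho(L)=\operatorname{Var}\mathbb E[\nu_Y\mid L],\qquad \lambda^*=\sup_{L:\ \rho(L)<1}\frac{\|h(L)\|_2}{\sqrt{1-\rho(L)^2}}. \tag{3}$$

**Theorem 5.** *Let $K\ge2$ and $\beta\to0$. Let $W$ be admissible and let $\hat{\mathcal C}$ solve (1).*

*(I) There is $c>0$, depending only on $K$ and $(\pi_k)$, such that $N_W(b)\le c$ implies $R(\hat{\mathcal C})\to0$ in probability.*

*(II) In the model of [1], $2/\pi\le\lambda^*<\infty$. Let $q=2$, and let $W$ contain all nonnegative unit vectors supported on $S^*$. Suppose $\delta^2\sqrt{p^*}\to\lambda\in(0,\infty)$. If $\lambda>\lambda^*$, then $ECR(\hat{\mathcal C})\to0$ in probability. If $\lambda<\lambda^*$, then $ECR(\hat{\mathcal C})$ exceeds a positive constant with probability tending to one.*

Part (I) allows arbitrary centers. Part (II) covers $W_{2,1}(s)$ for $s\ge\sqrt{p^*}$ and $W_{2,0}(s)$ for $s\ge p^*$. For $K=2$, Theorem 2 shows that $\lambda^*=2/\pi$.

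## 3 Evaluation on Examples

The following comparisons are consequences of the theorems and involve no simulation. Each has two balanced clusters centered at $\pm\mu$, so that $b=\mu^2$.

*Example 1:* Let $n=\infty$, $p^*=10^4$ and $b_j=0.005$ on $S^*$. The Bayes error is $\Phi(-\sqrt{50})<10^{-12}$. Under the $\ell_2/\ell_1$ or $\ell_2/\ell_0$ penalty, with any tuning parameter, the Bayes partition scores at most $\psi(\sqrt{50})^2/100\le0.51$. Cutting one noise feature scores at least $2/\pi>0.63$. Under $W_{\infty,0}(p^*)$ the Bayes partition is optimal.

*Example 2:* Let $p^*=\lfloor n^{6/5}\rfloor$, $p=\lfloor n^{9/5}\rfloor$ and $b_j=(\log n)^2/n$ on $S^*$. By Theorem 3, the solution of $\ell_0$-k-means with $s=p^*$ makes no error in the partition or in the features. By Theorems 2 and 3, the solution of $\ell_1$-k-means is asymptotically no better than chance at either task, for every $s$.

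*Example 3:* Let $p^*=n$, $p=\lfloor n^{6/5}\rfloor$ and $b_j=j^{-3/4}/\log n$ for $j\le p^*$. Run both algorithms from equal weights with exact k-means steps. By Theorem 3 (I), both find $\mathcal C^*$ in the initial step, and $\ell_0$-k-means with $s=p^*$ then stops at $(\mathcal C^*,1_{S^*})$. By Theorem 4, all later partitions of $\ell_1$-k-means have error rate tending to $1/2$.

Experiment 2 of [1] has $b_j\ge0.24$ and $\|b\|_2>1.6$. It lies outside the weak-feature regime studied here.

## 4 Conclusion

We studied how the norm that bounds the weights affects sparse k-means. The findings are as follows.

- The $\ell_\infty$ bound, introduced in [1] for tractability, is forced by Fisher consistency.
- With a finite exponent and weak features, the solution collapses when $N_W(b)$ is small. For two clusters the transition is all-or-nothing and occurs at $2/\pi$.
- The collapse can destroy feature selection, and the usual algorithm can lose the clusters even when it starts from the true partition.

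Several problems remain. One is to evaluate $\lambda^*$ for $K\ge3$ and to decide when an intermediate phase exists. Another is to locate the transition when $\omega$ is of order $n$ or larger. Correlated features are also not covered here.

## 5 Appendix: Proofs

### 5.1 Complement Lemmas

We use Gaussian concentration throughout: a 1-Lipschitz function of $g$ exceeds its mean by $x$ with probability at most $e^{-x^2/2}$. Write $\mathrm{gw}(\mathcal V)=\mathbb E\sup_{v\in\mathcal V}g\cdot v$ for the Gaussian width.

The first lemma says that the best cut of a symmetric normal mixture is at its center. This fact belongs to the theory of principal points [13], and we include a short proof.

**Lemma 1.** *Let $U=\sigma\theta+g_1$, and let $f$ be a $[0,1]$-valued random variable with mean $\bar f$. Then $\operatorname{Cov}(U,f)^2\le\psi(\theta)^2\bar f(1-\bar f)$.*

*Proof.* Take $\theta\ge0$ and put $m=\psi(\theta)=\mathbb E|U|$. The logarithmic derivative of the density of $|U|$ is $\theta\tanh(\theta x)-x$. It is concave on $[0,\infty)$ and vanishes at $0$. So the density increases up to some $x_0\ge0$ and is log-concave after $x_0$. On both intervals the hazard rate increases.

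Hence the mean residual life of $|U|$ is at most $m$. That is, $I(c)=\mathbb E(|U|-c)_+$ satisfies $I\le-mI'$, and so $I(c)\le me^{-c/m}$ for $c\ge0$.

Replacing $f$ by $1-f$ and $U$ by $-U$ if needed, assume $0<\bar f\le1/2$ and $\mathbb EUf\ge0$. Write $2\bar f=e^{-y}$ and take $c=my$. Then
$$\mathbb EUf\le c\bar f+\mathbb E(U-c)_+\le m\bar f(1+y).$$
Finally, $(1+y)^2\le2e^y-1=(1-\bar f)/\bar f$. ∎

**Lemma 2 (Chevet–Gordon; see [14]).** *Let $\mathcal U$ be a set of unit vectors in $\mathbb R^n$, and let $\mathcal V\subset\mathbb R^p$ lie in the ball of radius $\varrho$. With probability at least $1-e^{-x^2/2}$,*
$$\sup_{u\in\mathcal U,\,v\in\mathcal V}u^\top Zv\le\mathrm{gw}(\mathcal V)+\varrho\,(\mathrm{gw}(\mathcal U)+x).$$

*Proof.* We have $\|uv^\top-u'v'^\top\|_F^2=\|v-v'\|_2^2+(v\cdot v')\|u-u'\|_2^2$, and $v\cdot v'\le\varrho^2$. The Sudakov–Fernique inequality bounds the mean, and the supremum is $\varrho$-Lipschitz in $Z$. ∎

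For $K=2$ we need a decomposition. Let $f$ be the indicator of one group of $\mathcal C$, with average $\bar f$ overall and $\bar f_k$ on $C_k^*$. Then $P_{\mathcal C}=u_{\mathcal C}u_{\mathcal C}^\top$, where $u_{\mathcal C}=(f-\bar f)/\sqrt{n\bar f(1-\bar f)}$. Put $u^*=u_{\mathcal C^*}$, and choose the group so that $u_{\mathcal C}\cdot u^*\ge0$. With $R=R(\mathcal C)$,
$$u_{\mathcal C}=\sqrt R\,u^*+\sqrt{1-R}\,v_{\mathcal C}.$$
Here $v_{\mathcal C}$ is the unit vector proportional to $(f_i-\bar f_{y_i})_i$, or zero if $R=1$. Also $M=\sqrt n\,u^*\theta^\top$ for a vector $\theta$ with $\theta^2=b$. Therefore
$$\frac{a(\mathcal C)}n=\big(\sqrt R\,\xi+\sqrt{1-R}\,\zeta_{\mathcal C}\big)^2,\qquad \xi=\theta+\frac{Z^\top u^*}{\sqrt n},\qquad \zeta_{\mathcal C}=\frac{Z^\top v_{\mathcal C}}{\sqrt n}. \tag{4}$$

**Lemma 3.** *Let $\overline W\subset[0,1]^p$ be any deterministic compact set, with $\eta$ as in (2). With probability $1-O(1/n)$, the following hold for every $w\ge0$ dominated coordinatewise by an element of $\overline W$.*

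*(a) $\sqrt{w\cdot(Z^\top u)^2/n}\le\sqrt{\|w\|_\infty}+\eta$ for every unit vector $u$.*

*(b) If $K=2$, then $\sqrt{w\cdot\zeta_{\mathcal C}^2}\le\sqrt{2\|w\|_\infty/\pi}+\eta$ for every $\mathcal C$.*

*(c) If $K=2$, then $\sqrt{w\cdot(\xi-\theta)^2}\le\eta$.*

*(d) $\max_{\mathcal C}\sqrt{a_1(\mathcal C)/n}\ge\sqrt{2/\pi}-\sqrt\beta-\eta$.*

*Proof.* For $\tau\in\{1/n,\dots,1\}$, let $\mathcal V_\tau$ consist of the vectors $\sqrt w\,x$ with $\|x\|_2\le1$, $w$ dominated and $\|w\|_\infty\le\tau$. Its radius is at most $\sqrt\tau$ and its width is at most $\sqrt\omega$.

Suppose $\mathrm{gw}(\mathcal U)\le c\sqrt n+2\sqrt{\log(n+1)}$ with $c\le1$. Apply Lemma 2 with deviation $2\sqrt{\log n}$ for each $\tau$, and round $\|w\|_\infty$ up to the grid. With probability at least $1-1/n$ this gives
$$\sqrt{w\cdot(Z^\top u)^2/n}\le c\sqrt{\|w\|_\infty}+\eta\qquad\text{for all }u\in\mathcal U.$$
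Taking the whole sphere and $c=1$ proves (a).

For (b), we show that the set of nonzero $v_{\mathcal C}$ allows $c=\sqrt{2/\pi}$. Fix the type $(\bar f_1,\bar f_2)$ and put $n_k=n\pi_k$. The $f$ of this type that maximizes $g\cdot v_{\mathcal C}$ picks the largest $g_i$ in each true cluster. By symmetry $\mathbb Ef_i=\bar f_{y_i}$. Lemma 1 with $\theta=0$ and the Cauchy–Schwarz inequality bound the expected maximum by
$$\sqrt{\frac2\pi}\ \frac{\sum_kn_k\sqrt{\bar f_k(1-\bar f_k)}}{\sqrt{\sum_kn_k\bar f_k(1-\bar f_k)}}\le\sqrt{\frac{2n}\pi}.$$
Each such maximum is 1-Lipschitz, and there are at most $(n+1)^2$ types. Maximizing over types therefore adds at most $2\sqrt{\log(n+1)}$ to the mean.

Part (c) is concentration of the 1-Lipschitz function $\sqrt{N_{\overline W}(g^2)}$.

For (d), splitting by the signs of the column $Z_1$ gives $\|P_{\mathcal C}Z_1\|_2\ge(\sum_i|z_{i1}|-|\sum_iz_{i1}|)/\sqrt n$. Refining to $K$ groups can only increase this. So the 1-Lipschitz function $\max_{\mathcal C}\|P_{\mathcal C}Z_1\|_2$ has mean at least $\sqrt{2n/\pi}-1$. Now use concentration and $\|M_1\|_2\le\sqrt{n\beta}$. ∎

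**Lemma 4.** *Let $\mathcal V_n$ be symmetric sets of unit vectors with $\mathrm{gw}(\mathcal V_n)=o(\sqrt n)$, and let $z_i$ be the rows of $Z$. For each $k$, the empirical distribution function of $(z_i\cdot v)_{i\in C_k^*}$ tends to $\Phi$ in probability, uniformly in its argument and in $v\in\mathcal V_n$.*

*Proof.* Fix a Lipschitz function $\varphi$. By symmetrization and contraction [15], the expected supremum over $v$ of the deviation of the average of $\varphi(z_i\cdot v)$ from its mean is $O(\mathrm{gw}(\mathcal V_n)/\sqrt n)$. Since $\Phi$ is continuous, finitely many ramp functions bracket the indicators of all half-lines to any given accuracy. ∎

The last two lemmas serve Theorem 5. For $w\ge0$ put $Q(w)=\sup_Lw\cdot h(L)$. Bessel's inequality gives $\|\mathbb E[GU]\|_2^2\le\mathbb EU^2$ for every scalar $U$. In particular $\|h(L)\|_1\le K-1$.

**Lemma 5.** *There is $c_0>0$, depending only on $K$ and $(\pi_k)$, such that every rule satisfies*
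$$w\cdot h(L)\le Q(w)-c_0\|w\|_\infty R(L).$$

*Proof.* Assume $\|w\|_\infty=w_1=1$. Put $D=Q(w)-w\cdot h(L)$ and $\gamma=1/(16K^3)$. Since $R\le K-1$, we may assume $D<\gamma/2$.

Any rule using fewer than $K$ labels can be improved by $\gamma$. Indeed, its largest cell has probability at least $1/K$, so the conditional density of $G_1$ there is at most $K$. The conditional mean absolute deviation from the median is then at least $1/(4K)$. Splitting the cell at that median gains at least $K^{-1}(4K)^{-2}=\gamma$.

Consequently $L$ uses all $K$ labels, and merging any two of them loses at least $\gamma/2$. With $m_l=\mathbb E[G\mid L=l]$ and $H=\tilde\pi_l\tilde\pi_{l'}/(\tilde\pi_l+\tilde\pi_{l'})$, this reads
$$H\,w\cdot(m_l-m_{l'})^2\ge\gamma/2. \tag{5}$$
Bessel's inequality gives $H\|m_l-m_{l'}\|_2^2\le1$. So (5) and Cauchy–Schwarz yield $\|w(m_l-m_{l'})\|_2\ge\gamma/2$. Jensen's inequality gives $\|m_l\|_2^4\le3/\tilde\pi_l$. Applying (5) to the smallest cell, we get $\min_l\tilde\pi_l\ge\gamma^2/192$.

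Let $\phi_l=2(wm_l)\cdot G-w\cdot m_l^2$ and $L'=\arg\max_l\phi_l$. Then $\mathbb E\phi_L=w\cdot h(L)$, and completing the square gives $\mathbb E\phi_{L'}\le w\cdot h(L')\le Q(w)$. Hence $D\ge\mathbb E(\phi_{L'}-\phi_L)$.

Each difference $\phi_l-\phi_{l'}$ is Gaussian with standard deviation at least $\gamma$. So the probability that some two scores are within $x$ of each other is at most $K^2x/\gamma$. Put $\epsilon=\mathbb P(L\ne L')$ and $x=\gamma\epsilon/(2K^2)$. We obtain $D\ge\gamma\epsilon^2/(4K^2)$.

Finally, $L'$ is independent of $Y$, so $|\pi_{kl}-\pi_k\tilde\pi_l|\le\epsilon$. Thus $R(L)\le192K^2\epsilon^2/(\gamma^2\min_k\pi_k)$. ∎

**Lemma 6.** *Let $\overline W$ be as in Definition 2, let $\beta\to0$, and fix $\tau\in(0,1)$. With probability tending to one, the following hold for all $w\in\overline W$, where $T=\{j:w_j>\tau\}$ and $w_T$ is the restriction of $w$ to $T$.*

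*(a) For every $\mathcal C$ there is a rule $L$, with $G\in\mathbb R^T$ and the same $(\pi_{kl})$ as $\mathcal C$, such that*
$$\frac{w\cdot a(\mathcal C)}n\le\sum_{j\notin T}w_j\frac{\|P_{\mathcal C}M_j\|_2^2}n+w_T\cdot h(L)+\kappa\sqrt\tau\,(1+\sqrt{w\cdot b}).$$
*The constant $\kappa$ depends only on $K$.*

*(b) $\max_{\mathcal C}w\cdot a(\mathcal C)/n\ge Q(w_T)-\sqrt\tau$.*

*Proof.* We have $|T|\le\tau^{-q}$. For fixed $T$ and $k$, consider the quadratic Wasserstein distance between the empirical law of $(z_{i,T})_{i\in C_k^*}$ and the standard Gaussian law. Its mean tends to zero, and it is $(n\pi_k)^{-1/2}$-Lipschitz in $Z$. There are $e^{o(n)}$ possible sets $T$, because $\log p=o(n)$. So all these distances tend to zero uniformly, in probability.

Let $I$ be uniform on $\{1,\dots,n\}$, let $Y=y_I$, and let $L$ be the group of $I$ in $\mathcal C$. Coupling within each true cluster gives a standard Gaussian $G$, independent of $Y$, with $\mathbb E\|z_{I,T}-G\|_2^2=o(1)$. Since $a_j(\mathcal C)/n=\operatorname{Var}\mathbb E[x_{Ij}\mid L]$ and $\beta\to0$, we get $a_j(\mathcal C)/n=h_j(L)+o(1)$ on $T$.

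Off $T$, Lemma 3 (a) gives $\sum_{j\notin T}w_j\|P_{\mathcal C}Z_j\|_2^2/n\le(K-1)(\sqrt\tau+\eta)^2$. The triangle inequality now proves (a).

For (b), the optimal weighted BCSS of a distribution is its weighted variance minus its optimal weighted k-means cost. The square roots of both terms are 1-Lipschitz in the Wasserstein distance. The empirical law of the rows of $\mathbf X$ restricted to $T$ is within $o(1)$ of the standard Gaussian law, whose optimal BCSS is $Q(w_T)$. ∎

### 5.2 Proof of Theorem 1

For the Bayes half-space $A^*$ we have $\operatorname{Cov}(x,1_{A^*})=\frac12\psi(\|\mu\|_2)\mu/\|\mu\|_2$. Hence
$$\alpha(A^*)=\psi(\|\mu\|_2)^2\,\mu^2/\|\mu\|_2^2.$$
The set $\{x_1>0\}$ has $\alpha_1=\psi(\mu_1)^2\ge2/\pi$, and $W$ contains a vector with first coordinate $1$. This proves (II).

If no element of $W$ has $s$ coordinates equal to $1$, then $N_W(1_S)<s$ by compactness. Since $\psi(0)^2=2/\pi$, part (II) shows that Fisher consistency fails for small $\delta$.

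Conversely, apply Lemma 1 to $v\cdot x$ for each unit vector $v$. As $\psi$ is even and increasing on $[0,\infty)$, every $A$ satisfies
$$N_W(\alpha(A))\le\sum_j\alpha_j(A)=\sup_{\|v\|_2=1}\frac{\operatorname{Cov}(v\cdot x,1_A)^2}{\operatorname{Var}(1_A)}\le\psi(\|\mu\|_2)^2.$$
The set $A^*$ attains this bound with a weight vector equal to $1$ on the support of $\mu$.

Finally, either sparsity constraint gives $W\subset W_{\infty,1}(s)$. A vector in $W$ with $s$ unit coordinates is then an indicator. By symmetry $W$ contains all indicators of size $s$, so $N_W$ is the sum of the $s$ largest entries. Conversely, that objective has $N_W(1_S)=s$, which requires such a vector. ∎

### 5.3 Proof of Theorem 2

Work on the event of Lemma 3, with $n$ so large that $\eta\le\varepsilon\le1$. By part (c),
$$\big|\sqrt{w\cdot\xi^2}-\sqrt{w\cdot b}\big|\le\eta\quad(w\in\overline W),\qquad \|\xi\|_\infty\le\varepsilon^q.$$
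Let $T=\{j:w_j>\varepsilon^2\}$. Since $\|w\|_q\le1$, we have $\sum_Tw_j\le\varepsilon^{2-2q}$, and so $\sum_Tw_j\xi_j^2\le\varepsilon^2$. Apply Cauchy–Schwarz and Lemma 3 (a) separately on $T$ and off $T$:
$$\Big|\sum_jw_j\xi_j\zeta_{\mathcal C,j}\Big|\le\varepsilon(1+\eta)+(\sqrt{w\cdot b}+\eta)(\varepsilon+\eta).$$
This is the step that needs $q<\infty$. Expanding (4) and using Lemma 3 (b), we obtain for all $w\in\overline W$ and all $\mathcal C$
$$\frac{w\cdot a(\mathcal C)}n\le R\,(w\cdot b)+(1-R)\frac2\pi\|w\|_\infty+\kappa\varepsilon(1+\sqrt{w\cdot b}). \tag{6}$$

Let $J=\hat w\cdot a(\hat{\mathcal C})/n$ and $R=R(\hat{\mathcal C})$. Since $W$ contains the first coordinate vector, Lemma 3 (d) gives $J\ge2/\pi-2\varepsilon$. If $\Lambda<2/\pi$, comparison with (6) yields
$$\Big(\frac2\pi-\Lambda\Big)\big[R+(1-R)(1-\|\hat w\|_\infty)\big]\le\kappa\varepsilon.$$
The bracket is at least $\max\{R,1-\|\hat w\|_\infty\}$, which proves (I).

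The partition $\mathcal C^*$ gives $J\ge\Lambda-2\eta\sqrt\Lambda$. If $\Lambda>2/\pi$, comparison with (6) yields $(1-R)(\Lambda-2/\pi)\le\kappa\varepsilon\sqrt\Lambda$, which proves (II). ∎

### 5.4 Proof of Theorem 3

(I) All bounds below hold with probability tending to one. Let $\xi_S$ equal $\xi$ on $S$ and zero elsewhere, and put $F=\|\xi_{S^*}\|_2^2$. Since $\|\xi-\theta\|_\infty^2=O_{\mathbb P}(\log(2p)/n)$, we have $F=(1+o(1))\|b\|_1$. Moreover, every $\xi_j^2$ off $S^*$ is at most half of every $\xi_j^2$ on $S^*$.

Let $|S|\le p^*$ and $D=F-\|\xi_S\|_2^2$. As $|S\setminus S^*|\le|S^*\setminus S|$, it follows that $\|\xi_S-\xi_{S^*}\|_2^2\le3D$.

Apply Lemma 3 (a) to the indicators of sets of at most $2p^*$ features. The sum of $\zeta_{\mathcal C,j}^2$ over any such set is at most
$$H=O(1+p^*\log(2p)/n)=o(F).$$

Put $r=\sqrt{1-R}$. The vector $(f_i-\bar f_{y_i})_i$ has $\ell_1$ norm equal to twice its squared $\ell_2$ norm. Hence $\|rv_{\mathcal C}\|_1=2r^2\sqrt{n\bar f(1-\bar f)}\le r^2\sqrt n$.

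Given $\xi$, the vector $z'=(I-u^*u^{*\top})Z\xi_{S^*}/\sqrt F$ has centered Gaussian entries of variance at most one. So $\|z'\|_\infty\le2\sqrt{\log n}$, and for all $\mathcal C$
$$r\,|\xi_{S^*}\cdot\zeta_{\mathcal C}|=\sqrt{F/n}\,|rv_{\mathcal C}\cdot z'|\le2r^2\sqrt{F\log n}.$$
Substituting these bounds in (4) gives
$$\sum_{j\in S}\frac{a_j(\mathcal C)}n\le R(F-D)+2r\sqrt{3RDH}+4r^2\sqrt{F\log n}+r^2H\le F-r^2\big(F-4H-4\sqrt{F\log n}\big).$$
The right side is less than $F$ unless $r=0$, that is, unless $\mathcal C=\mathcal C^*$. For $\mathcal C^*$ the unique best weight vector is $1_{S^*}$.

For standard k-means, replace both $S$ and $S^*$ by $\{1,\dots,p\}$. Then $D=0$, $H=O(1+p/n)$ and $F=(1+o(1))\|b\|_1$, and the same inequality applies.

(II) Take for $\overline W$ the nonnegative part of the Euclidean ball. Then $\Lambda\le\delta^2\sqrt{p^*}\to0$, and $\varepsilon\le n^{-c'}$ for some $c'>0$. Theorem 2 gives $n\delta^2R(\hat{\mathcal C})\to0$. With $u=u_{\hat{\mathcal C}}$, it follows that
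$$\sqrt{a_j(\hat{\mathcal C})}=|Z_j\cdot u|+o(1)\qquad\text{uniformly in }j.$$

Half-spaces in $\mathbb R^n$ have VC dimension $n+1$. So their empirical frequencies over $N$ independent columns are uniformly within $O_{\mathbb P}(\sqrt{n/N})$ of their probabilities [14]. Apply this with $N=p^*$ and with $N=p-p^*$. The empirical distribution function of the scores $a_j(\hat{\mathcal C})$ tends uniformly to that of $\chi_1^2$, both on $S^*$ and off $S^*$.

Let $\Delta$ be the smallest score of a feature with positive weight. A feature with a larger score also has positive weight, since otherwise exchanging the two weights would improve (1). Thus the selected proportions on and off $S^*$ both equal $\mathbb P(\chi_1^2>\Delta)+o(1)$. ∎

### 5.5 Proof of Theorem 4

Put $B=\|b\|_2=\|\theta\|_4^2$, $\Gamma=\|b\|_3^3/B^4$ and $\eta_0=(3p)^{1/4}/\sqrt n$. By assumption $\Gamma\to\infty$ and $\eta_0^2=o(\|b\|_3)=o(B)$. Also $\mathbb E\|g\|_4\le\sqrt n\,\eta_0$. All bounds below hold on events of probability tending to one that do not depend on $s$ or $t$.

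Let $w\ge0$ with $\|w\|_2\le1$. For any vectors $d$ and $x$ we have $(wd)\cdot x\le\sqrt{w\cdot d^2}\,\|x\|_4$. Hence
$$\|wd\|_{4/3}^2\le w\cdot d^2. \tag{7}$$

*Step 1: directions that do not see the clusters.* Let $\mathcal V_n$ be the set of unit vectors with $\|v\|_{4/3}^2\le300/(\Gamma B)$. By Hölder's inequality, $\sup_{\mathcal V_n}|\theta\cdot v|\to0$ and $\mathrm{gw}(\mathcal V_n)=o(\sqrt n)$.

By Lemma 4, the projections of each true cluster on $v$ have empirical distribution function $\Phi+o(1)$, uniformly over $\mathcal V_n$. Their averages are $o(1)$ as well, because $\sup_{\mathcal V_n}|\bar z_k\cdot v|$ has mean $\mathrm{gw}(\mathcal V_n)/\sqrt{n\pi_k}$, where $\bar z_k$ is the average noise vector of cluster $k$.

A partition cut by a hyperplane with normal in $\mathcal V_n$ therefore has $\bar f_1-\bar f_2=o(1)$. Since $\min\{\bar f,1-\bar f\}\ge\min_k\pi_k\,|\bar f_1-\bar f_2|$,
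$$R=\frac{\pi_1\pi_2(\bar f_1-\bar f_2)^2}{\bar f(1-\bar f)}\le2|\bar f_1-\bar f_2|=o(1). \tag{8}$$

*Step 2: the first iteration raises the objective far above $B$.* Let $\alpha=\xi^2=a(\mathcal C^*)/n$ and $w=w^1$. Since $\|\xi-\theta\|_6\le\|\xi-\theta\|_4=O_{\mathbb P}(\eta_0)$, we have $\|\alpha\|_2\sim B$ and $\|\alpha\|_3\sim\|b\|_3$.

The ratio $w_j/\alpha_j$ is a nondecreasing function of $\alpha_j$, and $\|w\|_2=1$. Chebyshev's association inequality, under the probabilities proportional to $\alpha_j^2$, gives $\sum_jw_j^2\alpha_j\ge\|\alpha\|_3^3/\|\alpha\|_2^2$. Hence $v=w\xi$ satisfies
$$\frac{\|v\|_2^2}{w\cdot\alpha}\ge\frac{\|\alpha\|_3^3}{\|\alpha\|_2^3}\ge\frac{\Gamma B}2.$$
By (7), $\hat v=v/\|v\|_2$ belongs to $\mathcal V_n$.

The Lloyd update $\mathcal C'$ of $\mathcal C^*$ cuts the projections on $\hat v$ at the midpoint of the two projected centroids. By Step 1 this cut point is $o(1)$, and both groups have proportion $1/2+o(1)$. The difference of their projected means is at least the average distance to the cut point, which is at least $\sqrt{2/\pi}-o(1)$. So $d'=\mathbf X^\top u_{\mathcal C'}/\sqrt n$ satisfies $|\hat v\cdot d'|\ge1/3$. By Cauchy–Schwarz,
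$$\frac{w\cdot a(\mathcal C')}n=w\cdot d'^2\ge\frac{(v\cdot d')^2}{w\cdot\alpha}\ge\frac{\Gamma B}{18}.$$
Neither step of the algorithm decreases the objective. Thus $J_t=w^t\cdot a(\mathcal C^t)/n\ge\Gamma B/18$ for every $t\ge1$.

*Step 3: a large objective forces a direction in $\mathcal V_n$.* Apply Lemma 2 to the whole sphere and the set $\{\|v\|_2\le1,\ \|v\|_{4/3}\le1/\eta_0\}$, with $x=\sqrt n$. By homogeneity,
$$\|Zv\|_2\le3\sqrt n\,(\|v\|_2+\eta_0\|v\|_{4/3})\qquad\text{for all }v.$$
Let $d=\mathbf X^\top u_{\mathcal C^t}/\sqrt n$ and $v=w^td$. The vector $d$ is proportional to the difference of the centroids of $\mathcal C^t$. So $\mathcal C^t$ is cut by a hyperplane with normal $v$. By (7),
$$J_t=v\cdot d\le|v\cdot\theta|+\|Zv\|_2/\sqrt n\le\sqrt{J_t}\,(\sqrt B+3\eta_0)+3\|v\|_2.$$
Since $J_t/B\to\infty$, this forces $\|v\|_2\ge J_t/4$. Therefore $\|v\|_{4/3}^2/\|v\|_2^2\le16/J_t\le288/(\Gamma B)$. Now (8) applies to $\mathcal C^t$. ∎

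### 5.6 Proof of Theorem 5

(I) Take $c=\min\{1/4,\ c_0/(8K)\}$, with $c_0$ from Lemma 5. Fix a small $\tau$, and apply Lemma 6 to a solution $(\hat{\mathcal C},\hat w)$. Write $J=\hat w\cdot a(\hat{\mathcal C})/n$ and $R=R(\hat{\mathcal C})$. The column $M_j$ lies in the range of $P_{\mathcal C^*}$, so $\|P_{\hat{\mathcal C}}M_j\|_2^2/n\le\min\{1,R\}\,b_j$.

By Lemma 3 (d) and Lemma 6 (a),
$$2/\pi-o(1)\le J\le1/4+(K-1)\|\hat w_T\|_\infty+\kappa\sqrt\tau.$$
Hence $\|\hat w_T\|_\infty\ge1/(4K)$ if $\tau$ is small. The partition $\hat{\mathcal C}$ is optimal for $\hat w$, so Lemmas 5 and 6 give
$$Q(\hat w_T)-\sqrt\tau\le J\le cR+Q(\hat w_T)-\frac{c_0}{4K}R+\kappa\sqrt\tau.$$
Thus $R\le\kappa\sqrt\tau$ with probability tending to one, and $\tau$ is arbitrary.

(II) For any rule, $1-\rho=\mathbb E(\nu_Y-\mathbb E[\nu_Y\mid L])^2$. Since the $\nu_k$ are distinct, this lies between two positive constant multiples of $\epsilon=ECR(L)$. For the lower bound, round the conditional mean to the nearest $\nu_k$. For the upper bound, replace it by $\nu_{\hat y(L)}$, where $\hat y(l)$ is the most likely value of $Y$ given $L=l$.

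We first bound $\lambda^*$. If $\epsilon\le\frac12\min_k\pi_k$, then $\hat y$ is a bijection and $\tilde\pi_l\ge\frac12\min_k\pi_k$. By independence and Bessel's inequality,
$$\|\mathbb E[G1_{L=l}]\|_2^2=\|\mathbb E[G(1_{L=l}-1_{Y=\hat y(l)})]\|_2^2\le\epsilon.$$
So $\|h\|_1\le2K\epsilon/\min_k\pi_k$. For larger $\epsilon$ the same bound follows from $\|h\|_1\le K-1$. Hence $\|h\|_2\le\kappa(1-\rho)$. This shows that $\lambda^*<\infty$, and that $\|h\|_2\le\lambda^*\sqrt{1-\rho^2}$ also when $\rho=1$. The rule given by the sign of $G_1$ shows that $\lambda^*\ge2/\pi$.

Next we bound the objective from above. Let $\rho(\mathcal C)$ be computed from the $(\pi_{kl})$ of $\mathcal C$. Then $\|P_{\mathcal C}M_j\|_2^2/n=\delta^2\rho(\mathcal C)$ for $j\in S^*$. In Lemma 6 (a), the first term is at most $\|w_{T^c}\|_2(\lambda+o(1))\rho$ and the second is at most $\|w_T\|_2\lambda^*\sqrt{1-\rho^2}$. Use Cauchy–Schwarz and let $\tau\to0$. Uniformly in $\mathcal C$,
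$$\frac{N_W(a(\mathcal C))}n\le\sqrt{\lambda^2\rho(\mathcal C)^2+\lambda^{*2}(1-\rho(\mathcal C)^2)}+o_{\mathbb P}(1). \tag{9}$$

For a lower bound, fix a rule $L$ with $G\in\mathbb R^d$. Since $\delta\to0$ and $\lambda>0$, we have $p^*\to\infty$, so we can choose $T_0\subset S^*$ of size $d$. Assign each observation independently to a group, using the conditional law of $L$ given $(Y,G)=(y_i,z_{i,T_0})$. By the law of large numbers, the resulting partition has $\rho(\mathcal C)\to\rho(L)$ and $a_{T_0}(\mathcal C)/n\to h(L)$.

Let $w'$ equal $(p^*)^{-1/2}$ on $S^*\setminus T_0$ and zero elsewhere. Lemma 3 (a) gives $w'\cdot a(\mathcal C)/n\to\lambda\rho(L)$. Now $\|a_{S^*\setminus T_0}\|_2\ge w'\cdot a$ and $N_W(a)\ge\|a_{S^*}\|_2$. After refining $\mathcal C$ if it has empty groups, we obtain
$$\frac{N_W(a(\hat{\mathcal C}))}n\ge\sqrt{\lambda^2\rho(L)^2+\|h(L)\|_2^2}-o_{\mathbb P}(1). \tag{10}$$

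If $\lambda>\lambda^*$, take $L=Y$ in (10). Then (9) forces $\rho(\hat{\mathcal C})\to1$, and so $ECR(\hat{\mathcal C})\to0$.

If $\lambda<\lambda^*$, then by (3) some rule makes the square root in (10) strictly larger than $\lambda$. The square root in (9) tends to $\lambda$ as $\rho\to1$. So $\rho(\hat{\mathcal C})$ stays away from $1$, and $ECR(\hat{\mathcal C})$ stays away from $0$. ∎
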